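# The exact price of unlabeled data in a high-dimensional Gaussian mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many labeled points does it take to replace a semi-supervised dataset for every statistical purpose? We answer this question for the high-dimensional Gaussian mixture of Lelarge and Miolane. A simulator receives $n$ labeled points. It must produce $N$ partially labeled points that cannot be told from real ones, even by someone who knows the cluster centers. When $N$ is proportional to the dimension $D$, the best total variation error jumps from $1$ to $0$ at
$$n=\inf_{t>0}\big\{N\,h(\sigma^{-2}+t)+D/t\big\}+o(N).$$
Here $\sigma^2$ is the noise variance and $1-h$ is the minimal mean squared error of a scalar Gaussian channel. Below a critical value of $N/D$, hiding the labels saves nothing. The threshold holds against all simulators, and it coincides with the point where a message passing recursion loses its fixed point.

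## 1 Introduction

Lelarge and Miolane [18] computed the Bayes risk of semi-supervised classification in a mixture of two high-dimensional Gaussians. Their formula can be read as an exchange rate: $N$ partially labeled points classify a new point as well as $q_v^*N$ labeled ones, for an explicit $q_v^*$. This rate belongs to one prior and one loss. A statistician who trades her dataset for $q_v^*N$ labeled points may regret it when the task changes.

We ask for the rate at which the trade is safe for all priors and all bounded losses. By Le Cam's theory, this is the number of labeled points from which the dataset can be simulated in total variation. Erasing labels shows that $N$ points are enough, and a comparison of Fisher informations suggests that a positive fraction of $N$ is needed. The problem is therefore to find the constant.

The constant depends on the dimension and has a phase transition. If $N/D$ is below a critical value, $N$ unlabeled points are as expensive as $N$ labeled points, although they may be useless for classification. Above this value, the price decreases toward the ratio of Fisher informations.

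Our contributions are the following.

**Sharp threshold:** we determine the constant and prove a zero-one law, for every noise level and every finite side information channel.

**Optimal simulator:** it generates points with soft labels and moves the resulting defect into a random direction. A Stein identity shows that this direction cannot be found.

**Converse:** we continue the state evolution of approximate message passing (AMP) to a correlation larger than one. This yields a test that defeats every simulator.

Section 2 states the result and Section 3 discusses earlier work. Section 4 explains the formula informally. Section 5 proves it, using lemmas established in the supplementary material (Section 7). Section 6 concludes.

## 2 Model and main results

We divide the data of [18] by $\sigma$ and set $\lambda=1/\sigma^2$. For an unknown unit vector $u\in\mathbb R^D$, the dataset consists of the pairs $(Y_j,S_j)$, $1\le j\le N$, where
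$$Y_j=\sqrt\lambda\,V_j\,u+Z_j .$$
The $Z_j$ are i.i.d. $\mathcal N(0,I_D)$. Independently, the pairs $(V_j,S_j)$ of label and side information are i.i.d. copies of a pair $(V,S)$ that takes finitely many values and satisfies $\mathbb EV^2=1$. We write $Y$ for the $D\times N$ data matrix and $P_u$ for the law of the dataset. All limits are taken as $N,D\to\infty$ with $N/D\to\alpha\in(0,\infty)$.

The *erasure model* of [18] has $V$ uniform on $\{\pm1\}$, with $S=V$ with probability $\eta$ and $S=0$ otherwise. Our setting also covers unbalanced classes, noisy labels and background points with $V=0$.

With labels $\pm1$, a sample of $n$ labeled points is equivalent by sufficiency to
$$X=\sqrt{\lambda n}\,u+W,\qquad W\sim\mathcal N(0,I_D).$$
We take $X$ as the definition of $n$ labeled points. (For other labels, $n$ is replaced by $\sum_{j\le n}V_j^2\sim n$, which does not move the threshold.) A *simulator* is a randomized map $\mathcal K$ from $X$ to datasets that does not depend on $u$. We study the Le Cam deficiency
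$$\Delta_N(n)=\inf_{\mathcal K}\ \sup_{\|u\|=1}\big\|\mathrm{Law}_u(\mathcal K(X))-P_u\big\|_{\rm TV}.$$
It is the smallest $\varepsilon$ such that, for every loss with values in $[0,1]$, any risk function achievable from the dataset is achievable from $X$ up to $\varepsilon$ [15].

**Scalar channel.** For $\gamma>0$ and an independent $Z_0\sim\mathcal N(0,1)$, let
$$\omega=\gamma V+\sqrt\gamma Z_0,\qquad m=\mathbb E[V\mid\omega,S],\qquad h(\gamma)=\mathbb E\,m^2. \tag{1}$$
In the erasure model, $h=\eta+(1-\eta)h_0$ with $h_0(\gamma)=\mathbb E\tanh(\gamma+\sqrt\gamma Z_0)$.

**Classification rate.** For the erasure model with $\eta>0$ and uniform $u$, the limiting Bayes risk in [18] is $1-\Phi(\sqrt{\lambda q^*})$, where
$$q^*=\frac{\alpha\lambda q_v^*}{1+\alpha\lambda q_v^*},\qquad q_v^*=h(\lambda q^*).$$
This is also the risk obtained from $q_v^*N$ labeled points.

**Fisher rate.** In directions tangent to the sphere, a point of the dataset has Fisher information $\lambda h(\lambda)$ and a labeled point has $\lambda$. The classical exchange rate is thus $h(\lambda)$.

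**Main result.** The simulation rate differs from both.

**Theorem 1.** *Define*
$$r^*=\inf_{t>0}\Big\{h(\lambda+t)+\frac1{\alpha t}\Big\}. \tag{2}$$
*If $n/N\to r$, then*
$$\Delta_N(n)\longrightarrow\begin{cases}0&\text{if } r>r^*,\\ 1&\text{if } r<r^*.\end{cases}$$

Letting $t\to\infty$ shows that $r^*\le1$.

**Corollary 1.** *Consider the erasure model with $\eta<1$.*

1. *We have $r^*<1$ if and only if*
$$(1-\eta)\alpha>\alpha_c(\lambda):=\Big(\sup_{t>0}\,t\,\big(1-h_0(\lambda+t)\big)\Big)^{-1}.$$
*Moreover $\alpha_c(\lambda)\ge1$.*
2. *As $\alpha\to\infty$, $r^*=h(\lambda)+2\sqrt{h'(\lambda)/\alpha}+O(1/\alpha)$.*
3. *If $\eta>0$, then $q_v^*<h(\lambda)<r^*$.*

The function $\alpha_c$ is increasing, and numerically $\alpha_c(0)\approx2.09$. All the plots of [18] have $\alpha=1$, where $r^*=1$ for every $\sigma$ and $\eta$. In that regime, there is a task that $N$ unlabeled points solve with probability tending to one, and that $0.99N$ labeled points solve with probability tending to zero.

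Part 3 shows that the exchange is irreversible. The dataset costs $r^*N$ labeled points, but by [18] at most $q_v^*N$ labeled points can be simulated back from it.

Finally, $\Delta_N(n)$ is nondecreasing in $D$, because one can pad $X$ with noise and delete the extra coordinates of the output. Hence every $r>h(\lambda)$ suffices when $N/D\to\infty$, and every $r<1$ fails when $N/D\to0$.

## 3 Related work

The relative value of labeled and unlabeled points was studied in fixed dimension through Fisher information by O'Neill [22] and by Castelli and Cover [9]. In the proportional regime, the Bayes risk of [18] has been extended to several tasks [20] and to uncertain labels [17], and message passing for this model is analyzed in [11]. These works compare the two kinds of data on a given task.

Comparison on all tasks goes back to Blackwell [6] and Le Cam [15]. The closest high-dimensional work we know is on sample amplification [1], which studies how far a sample can be enlarged within one family. Reductions between different models are constructed in [7, 19]. Our simulator uses sufficiency as in [1] and rejection sampling as in [19]. We know of no earlier sharp threshold for the deficiency between labeled and unlabeled samples in high dimension.

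The proof borrows several ideas.

- Identity (6) below is an instance of the Stein kernels that Fathi obtains from moment maps [10].
- The one-sample estimate in Section 7.2 is a version of the bound of Ledoux, Nourdin and Peccati on Fisher information by Stein discrepancy [16].
- The small Gaussian perturbation used there is standard [14].
- Signed cycles describe likelihood ratios in spiked models [2], following small subgraph conditioning [13]. We use them to cancel a likelihood ratio.
- The converse uses state evolution [3, 4, 25] and a spherical analogue of the Carbery–Wright inequality [8].

## 4 Heuristic derivation of the main result

This section is informal and is not used in the proofs.

By sufficiency, the points $\sqrt\lambda\,m_ju+Z_j$ can be generated from $\sum_jm_j^2$ labeled points. Soft labels $m_j$ are therefore cheaper than true labels. However, they give the wrong law along $u$.

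To repair this, spend $D/t$ labeled points on a unit vector $b$ with $b\cdot u\approx\sqrt{\lambda/\gamma}$, where $\gamma=\lambda+t$. Overwrite the coordinate of point $j$ along $b$ by a value $B_j$. Its coordinate along $u$ becomes
$$\frac{\sqrt\lambda}{\gamma}\big(\sqrt\gamma B_j+tm_j\big)+\mathcal N(0,t/\gamma).$$
This has the right law if $\omega_j=\sqrt\gamma B_j+tm_j$ is an output of the channel (1). Taking $m_j$ to be the posterior mean in (1), the total cost is $Nh(\gamma)+D/t$.

A defect remains along the component $w$ of $b$ orthogonal to $u$. The tester does not know $w$. We will show that she cannot find it when $\alpha t^2h'(\gamma)<1$. This is exactly the condition that the cost is decreasing at $t$, so it does not prevent us from approaching the infimum (2).

For the converse, let $u$ be uniform, $x=X/\|X\|$ and $\rho_*^2=1+1/(\alpha\lambda r)$. Then $u$ is $x/\rho_*$ plus noise that is independent of the simulated data. If those data look real from $u$, then $x$ behaves like a vector of "correlation" $\rho_*>1$ with their center. AMP started from $x$ should then have signal-to-noise ratios $\lambda+t_k$, where
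$$\frac1{\alpha t_{k+1}}=r-h(\lambda+t_k).$$
This is the recursion of random linear estimation [24] with the negative noise variance $r-1$. For $r<r^*$ it has no fixed point. After finitely many steps it predicts a negative squared norm, which is impossible.

## 5 Proof of the main result

Theorem 1 follows from the next two statements, in which $n/N\to r$.

**Theorem 2.** *If $r>r^*$ and $\varepsilon\in(0,1)$, there is a simulator whose total variation error is at most $2\varepsilon+o(1)$, uniformly in $u$.*

**Theorem 3.** *Let $r<r^*$, $\beta>0$, and let $U$ be uniform on the sphere. There are sets $\mathcal T_N$ such that*
$$\mathbb P\big((U,Y,S)\in\mathcal T_N\big)\to1,\qquad \limsup_N\ \sup_{\mathcal K}\ \mathbb P\big((U,\mathcal K(X))\in\mathcal T_N\big)\le\beta .$$

### 5.1 The simulator

The function in (2) tends to $+\infty$ at $0$ and takes a value below $r$. By the mean value theorem, there is a $t$ at which it is below $r$ and has negative derivative. Fix this $t$ and set
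$$\gamma=\lambda+t,\qquad \rho_0=\sqrt{\lambda/\gamma},\qquad r_2=r-\frac1{\alpha t}.$$
Take $(S,\omega,m)$ from (1) and write $m'=\partial_\omega m$. With independent standard Gaussians $\zeta,g$, define
$$M=m+\nu\zeta,\qquad B=\frac{\omega-tM}{\sqrt\gamma},\qquad \kappa=t(\nu^2-m').$$
Since $h'(\gamma)=\mathbb E\,m'^2$ (Section 7.1), we can fix $\nu>0$ so small that
$$\mathbb EM^2<r_2,\qquad \alpha t^2h'(\gamma)<1,\qquad \theta_0:=\alpha\,\mathbb E\kappa^2<1. \tag{3}$$
For $\rho\in(-1,1)$, let
$$\ell_\rho=\rho B+\sqrt\lambda(1-\rho^2)M+\sqrt{1-\rho^2}\,g,\qquad \xi_\rho=\frac{B-\rho\ell_\rho}{\sqrt{1-\rho^2}}. \tag{4}$$
We drop the index when $\rho=\rho_0$, and we set $O=(S,\ell)$.

Given $(S,\omega)$, the pair $(\ell_\rho,\xi_\rho)$ has a nondegenerate Gaussian density $p_\rho$, which is smooth in $\rho$. Define
$$s_0=\sqrt{\lambda\gamma}\,\big(m'+m^2-m\omega/\gamma\big),\qquad s_1=\partial_\rho\log p_\rho(\ell,\xi\mid S,\omega)\big|_{\rho=\rho_0},\qquad I_i=\mathbb Es_i^2. \tag{5}$$

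**Lemma 1.** *(a) $O$ has the law of $(S,\sqrt\lambda V+Z_0)$.*

*(b) If $F(O,\xi)$ is smooth in $\xi$, and $F$ and $\partial_\xi F$ are square integrable, then*
$$\mathbb E[\xi F]=\mathbb E[(1+\kappa)\,\partial_\xi F]. \tag{6}$$
*In particular $\mathbb E[\xi\mid O]=0$ and $\mathbb E[\xi^2-1\mid O]=\mathbb E[\kappa\mid O]$.*

*(c) The variables $s_0,s_1$ are centered and uncorrelated, and $\mathbb E[s_0\mid O]=\mathbb E[s_1\mid O]=:\bar s$. Moreover $0<I_0\le\lambda\gamma h'(\gamma)+\lambda h(\gamma)$.*

The simulator uses two weights. The first compensates for the fluctuations of $b\cdot u$. Set
$$v_0=\frac{\alpha t^2(t+\lambda/2)}{\gamma^3},\qquad v=\Big(\frac1{v_0}+\lambda r_2\Big)^{-1}.$$
By (3) and Lemma 1(c),
$$\frac1v\ge\frac{\gamma^2}{\alpha t^2}+\lambda r_2>\gamma^2h'(\gamma)+\lambda h(\gamma)\ge I_0.$$
We may therefore define $\chi(\cdot,T)$ as the density of $\mathcal N(-I_0v\sqrt{\lambda r_2}\,T,\ I_0-I_0^2v)$ with respect to $\mathcal N(0,I_0)$. It is bounded when $T$ is bounded.

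The second weight is a continuous function $\phi$, bounded above and away from zero, of the signed cycles $C=(C_1,\dots,C_K)$, where
$$C_k=D^{-k}\sum_{j_1,\dots,j_k\text{ distinct}}\operatorname{tr}\prod_{l=1}^k\kappa_{j_l}\big(Y_{j_l}Y_{j_l}^{\mathsf T}-I\big). \tag{7}$$
We choose $K$ and $\phi$ below. The simulator proceeds as follows.

1. Using independent noise, split $X$ into independent labeled samples $X_1,X_2$ of sizes $n_1=\lceil D/t\rceil$ and $n_2=n-n_1$. Put $b=X_1/\|X_1\|$ and $T=X_2\cdot b-\rho_0\sqrt{\lambda n_2}$.
2. Draw $(S_j,\omega_j)_{j\le N}$ from the i.i.d. law (1) reweighted by $\chi(\Sigma_0,T)$, where $\Sigma_0=N^{-1/2}\sum_js_0(S_j,\omega_j)$. Draw independent $\zeta_j$ and form the vectors $M,B,\kappa\in\mathbb R^N$.
3. For a $D\times N$ matrix $G$, put
$$Y=bB^{\mathsf T}+(I-bb^{\mathsf T})\Big[\frac{X_2M^{\mathsf T}}{\sqrt{n_2}}+G\Big(I-\frac{MM^{\mathsf T}}{n_2}\Big)^{1/2}\Big]. \tag{8}$$
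4. Draw $G$ from the standard Gaussian law reweighted by $\phi(C)$. Output $(Y,S)$.

Both reweightings can be done by rejection sampling, so the running time is polynomial for fixed $\varepsilon$. We call the version with $\phi\equiv1$ the *plain simulator*.

Step 3 requires $\|M\|^2\le n_2$. This has probability tending to one, by (3) and the tightness of $T$ shown in the proof of Lemma 4. On the complement the output is arbitrary. For the analysis we replace the bracket in (8) there by $\sqrt\lambda\,uM^{\mathsf T}+G$, at a cost $o(1)$ in total variation.

### 5.2 Analysis of the simulator

The construction commutes with rotations, so we fix $u$. Write $b=\rho u+\sqrt{1-\rho^2}\,w$, with $w$ a unit vector orthogonal to $u$.

We compare the simulator with the following *reference law* $\mathbb P_0$ of $(w,S,\omega,Y)$. The vector $w$ is uniform on the unit sphere of $u^\perp$. Independently, the $(S_j,\omega_j,\ell_j,\xi_j)$ are i.i.d. as in (4) with $\rho=\rho_0$. Finally,
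$$Y_j=\ell_ju+\xi_jw+z_j,$$
where the $z_j$ are independent standard Gaussian vectors of $\{u,w\}^\perp$.

By Lemma 1(a), the law of $(Y,S)$ under $\mathbb P_0$ has a density $L$ with respect to $P_u$. Let $\langle\cdot\rangle$ denote the average over independent replicas $(w,\omega)$ and $(w',\omega')$ from the $\mathbb P_0$-posterior given $(Y,S)$.

**Lemma 2.** $\mathbb E_0\langle(w\cdot w')^2\rangle\to0$.

We need notation for some Gaussian limits. Put $\Sigma_1=N^{-1/2}\sum_js_1(S_j,\omega_j,\ell_j,\xi_j)$ and $\Sigma=(\Sigma_0,\Sigma_1)$. Let $(\Sigma^\infty,\bar\Sigma^\infty)$ be centered Gaussian with the covariance of $(s_0,s_1,\bar s)$. Call $\Xi:\mathbb R^2\to[0,\infty)$ *admissible* if it is bounded and continuous and satisfies $\mathbb E[\Xi(\Sigma^\infty)\mid\bar\Sigma^\infty]\le1$.

With $a=(\ell,\xi)^{\mathsf T}$, put
$$\theta=\alpha\,\mathbb E\big[\mathbb E[\kappa\mid O]^2\big]\le\theta_0,\qquad c_k=\operatorname{tr}\Big[\big(\alpha\,\mathbb E[\kappa(aa^{\mathsf T}-I_2)]\big)^k\Big].$$
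Let $C^\infty$ have independent coordinates $\mathcal N(c_k,2k\theta_0^k)$. Let $(\tilde C_k,\tilde C_k')_{k\le K}$ be independent Gaussian pairs with means $c_k+\theta^k$, variances $2k\theta_0^k$ and covariance $2k\theta^k$.

**Lemma 3.** *There is $R_0>0$ such that, for admissible $\Xi$ and $\Gamma=\phi(C)\,\Xi(\Sigma)$,*
$$\limsup_N\ \mathbb E_{P_u}\big[L^2\langle\Gamma\Gamma'\,\mathbf 1\{|w\cdot w'|\le R_0\}\rangle\big]\le(1-\theta)^{-1/2}\,\mathbb E\big[\phi(\tilde C)\phi(\tilde C')\big].$$

**Lemma 4.** *Let $\Lambda_N$ be the density of $(w,S,\omega,Y)$ under the plain simulator with respect to $\mathbb P_0$.*

*(a) For every $\varepsilon'>0$, some admissible $\Xi$ satisfies $\limsup_N\mathbb E_0|\Lambda_N-\Xi(\Sigma)|\le\varepsilon'$.*

*(b) Under the plain simulator, $\mathbb E_G\,\phi(C)\to\mathbb E\phi(C^\infty)$ in probability, where $\mathbb E_G$ integrates over $G$ only.*

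*Proof of Theorem 2.* For $\phi_K(C)=\exp\big(-\sum_{k\le K}C_k/(2k)\big)$, a Gaussian computation gives
$$\frac{\mathbb E[\phi_K(\tilde C)\phi_K(\tilde C')]}{(\mathbb E\phi_K(C^\infty))^2}=\exp\Big(\sum_{k\le K}\Big(-\frac{\theta^k}{k}+\frac{\theta^k}{2k}\Big)\Big)\xrightarrow[K\to\infty]{}(1-\theta)^{1/2}.$$
Take $K$ large, truncate $\phi_K$ above and below, and normalize. This gives $\phi$ with
$$\mathbb E\phi(C^\infty)=1,\qquad (1-\theta)^{-1/2}\,\mathbb E[\phi(\tilde C)\phi(\tilde C')]\le1+\varepsilon^2 .$$
Then take $\Xi$ from Lemma 4(a) with $\varepsilon'=\varepsilon^2/\|\phi\|_\infty$.

The simulator has density $\phi(C)/\mathbb E_G\phi(C)$ with respect to the plain simulator. By Lemma 4, its law is within $\varepsilon^2+o(1)$ of the measure $\Gamma\,\mathbb P_0$ in $L^1$. The $(Y,S)$-marginal of this measure has density $A=L\langle\Gamma\rangle$ with respect to $P_u$. In particular $\mathbb E_{P_u}A\ge1-\varepsilon^2-o(1)$.

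Let $A_0=L\langle\Gamma\Gamma'\mathbf 1\{|w\cdot w'|\le R_0\}\rangle^{1/2}$. Since $\langle\Gamma\rangle^2=\langle\Gamma\Gamma'\rangle$, we have $A_0\le A$, and Lemma 2 gives
$$\mathbb E_{P_u}(A-A_0)\le\|\Gamma\|_\infty\,\mathbb E_0\big[\langle\mathbf 1\{|w\cdot w'|>R_0\}\rangle^{1/2}\big]\to0 .$$
By Lemma 3, $\mathbb E_{P_u}A_0^2\le1+\varepsilon^2+o(1)$. Hence $\mathbb E_{P_u}(A_0-1)^2\le3\varepsilon^2+o(1)$. The total variation error is therefore at most $(\varepsilon^2+\sqrt3\,\varepsilon)/2+o(1)$. ∎

### 5.3 The test

Since more labeled points can only help the simulator, we may assume $r>0$. Put $\rho_*=\sqrt{1+1/(\alpha\lambda r)}$.

**Lemma 5.** *Let $0<r<r^*$. There are an integer $p$, a polynomial $\tau$ of degree at most $p$, and functions $F_N(Y,S,x)\ge0$ that are polynomials of degree at most $p$ in $x$, with the following properties.*

*(a) $\tau(\rho_*)<0$.*

*(b) Let $\rho\in(0,1)$, let $(Y,S)\sim P_u$, and let $x$ be independent and uniform among unit vectors with $x\cdot u=\rho$. Then $F_N(Y,S,x)\to\tau(\rho)$ in probability, uniformly in $u$.*

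**Lemma 6.** *For every $p$ and $\beta>0$, there is a constant $c(p,\beta)$ with the following property in all large dimensions. If a polynomial $F$ of degree at most $p$ satisfies $|F|\le\varepsilon$ on a fraction at least $\beta$ of a sphere, then its $L^2$ norm for the uniform law on that sphere is at most $c(p,\beta)\,\varepsilon$.*

*Proof of Theorem 3.* Write $\tau(\rho)=\sum_{k\le p}e_k\rho^k$. For each dataset, decompose $x\mapsto F_N(Y,S,x)$ on the unit sphere into spherical harmonics, $F_N=\sum_{k\le p}F_{N,k}$.

By the Funk–Hecke formula, the average of $F_{N,k}$ over the unit vectors with $x\cdot x_0=\rho$ equals $P_{k,D}(\rho)F_{N,k}(x_0)$. Here $P_{k,D}$ is the Gegenbauer polynomial normalized by $P_{k,D}(1)=1$. As $D\to\infty$, $P_{k,D}(\rho)\to\rho^k$ uniformly on $[-1,1]$.

For real data, Lemma 5(b) and Lemma 6, applied conditionally on $(U,Y,S)$, give
$$\sum_{k\le p}P_{k,D}(\rho)F_{N,k}(Y,S,U)\to\tau(\rho)\quad\text{in probability.}$$
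Use $p+1$ distinct values of $\rho$ and invert the limiting Vandermonde matrix. This yields $F_{N,k}(Y,S,U)\to e_k$ for each $k$. So for every $\varepsilon>0$, the set
$$\mathcal T_N=\big\{(u,Y,S):\ \max_{k\le p}|F_{N,k}(Y,S,u)-e_k|\le\varepsilon\big\}$$
has probability tending to one.

Now let $(Y,S)=\mathcal K(X)$, $x=X/\|X\|$ and $\varrho=x\cdot U$. Then $\varrho\to1/\rho_*$ in probability. Given $(X,Y,S,\varrho)$, the vector $U$ is uniform among unit vectors with $x\cdot U=\varrho$.

Suppose that the conditional probability of $\mathcal T_N$ is at least $\beta$. Lemma 6 and the Funk–Hecke formula then give
$$|P_{k,D}(\varrho)F_{N,k}(Y,S,x)-e_k|\le c(p,\beta)\,\varepsilon\qquad(k\le p).$$
Consequently
$$0\le F_N(Y,S,x)\le\sum_{k\le p}\Big(\frac{e_k}{P_{k,D}(\varrho)}+\frac{c(p,\beta)\,\varepsilon}{|P_{k,D}(\varrho)|}\Big).$$
The right side does not involve $\mathcal K$. It converges in probability to $\tau(\rho_*)+c(p,\beta)\,\varepsilon\sum_{k\le p}\rho_*^k$, which is negative for small $\varepsilon$. For such $\varepsilon$, the conditional probability of $\mathcal T_N$ is below $\beta$, outside an event whose probability vanishes uniformly in $\mathcal K$. ∎

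## 6 Conclusion

In high dimension, a semi-supervised Gaussian mixture sample has no single equivalent number of labeled points. It is worth $q_v^*N$ of them for classification, and it takes $r^*N$ of them to replace it on all tasks. The second number is given by the scalar formula (2).

Our proof uses that the centers lie on one line and that their norm is known. We have not treated mixtures whose centers span several directions, nor the critical case $r=r^*$.

## References

[1] B. Axelrod, S. Garg, Y. Han, V. Sharan, G. Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315.

[2] D. Banerjee, Z. Ma. Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. arXiv:1804.00567.

[3] M. Bayati, M. Lelarge, A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.

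[4] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

[5] W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *Proc. Natl. Acad. Sci.*, 1992.

[6] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.

[7] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

[8] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

[9] V. Castelli, T. Cover. The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter. *IEEE Trans. Inf. Theory*, 1996.

[10] M. Fathi. Stein kernels and moment maps. *Ann. Probab.*, 2019.

[11] X. Gu, T. Obuchi. Analysis of high-dimensional Gaussian labeled-unlabeled mixture model via message-passing algorithm. arXiv:2411.19553.

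[12] D. Guo, Y. Wu, S. Shamai, S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory*, 2011.

[13] S. Janson. Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.*, 1995.

[14] S. Korada, N. Macris. Tight bounds on the capacity of binary input random CDMA systems. *IEEE Trans. Inf. Theory*, 2010.

[15] L. Le Cam. Sufficiency and approximate sufficiency. *Ann. Math. Statist.*, 1964.

[16] M. Ledoux, I. Nourdin, G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.*, 2015.

[17] V. Léger, R. Couillet. Asymptotic Bayes risk of semi-supervised learning with uncertain labeling. arXiv:2403.17767.

[18] M. Lelarge, L. Miolane. Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. arXiv:1907.03792.

[19] M. Lou, G. Bresler, A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717.

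[20] M.-T. Nguyen, R. Couillet. Asymptotic Bayes risk of semi-supervised multitask learning on Gaussian mixture. *AISTATS*, 2023.

[21] D. Nualart, G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.*, 2005.

[22] T. O'Neill. Normal discrimination with unclassified observations. *J. Amer. Statist. Assoc.*, 1978.

[23] G. Peccati, C. Tudor. Gaussian limits for vector-valued multiple stochastic integrals. *Séminaire de Probabilités XXXVIII*, 2005.

[24] T. Tanaka. A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors. *IEEE Trans. Inf. Theory*, 2002.

[25] G. Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685.

## 7 Supplementary material

### 7.1 Gaussian channel

In (1), both $m$ and $m'=\operatorname{Var}(V\mid\omega,S)\ge0$ are bounded. The function $h$ is smooth on $(0,\infty)$, and $h'(\gamma)=\mathbb E\,m'^2$ [12]. The density $\pi$ of $\omega$ given $S$ has logarithmic derivative
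$$\varsigma=\pi'/\pi=m-\omega/\gamma .$$

*Proof of Lemma 1.* (a) At $\rho=\rho_0$, the terms in $M$ cancel in $\ell$, and (4) becomes
$$\ell=\frac{\sqrt\lambda}{\gamma}\,\omega+\sqrt{\frac t\gamma}\,g,\qquad \xi=\xi^\circ-\nu\sqrt t\,\zeta,\qquad \xi^\circ=\frac{\omega-\sqrt\lambda\,\ell-tm}{\sqrt t}. \tag{9}$$
Thus $\ell=\sqrt\lambda V+\sqrt{\lambda/\gamma}\,Z_0+\sqrt{t/\gamma}\,g$, which proves (a). Note that $\zeta$ is independent of $(O,\omega)$.

(b) The density of $\omega$ given $O$ has logarithmic derivative
$$\varsigma+\frac{\sqrt\lambda}{t}\Big(\ell-\frac{\sqrt\lambda}{\gamma}\omega\Big)=-\frac{\xi^\circ}{\sqrt t}.$$
Integrating by parts in $\omega$, with $(O,\zeta)$ fixed, gives $\mathbb E[\xi^\circ F]=\mathbb E[(1-tm')\partial_\xi F]$. Integrating by parts in $\zeta$ gives $\mathbb E[-\nu\sqrt t\,\zeta F]=\nu^2t\,\mathbb E\,\partial_\xi F$. The sum of these identities is (6).

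(c) We have $s_0=\sqrt{\lambda\gamma}\,(m\pi)'/\pi$, so $s_0$ is centered and not identically zero. Since $s_1$ is a conditional score, $\mathbb E[s_1\mid S,\omega]=0$. Hence $s_1$ is centered and uncorrelated with $s_0$.

Differentiating (4) gives $\partial_\rho\ell_\rho=\xi_\rho/\sqrt{1-\rho^2}-\rho\sqrt\lambda\,M$. Let $F(S,\ell)$ be smooth with compact support. Using $\mathbb E[\xi\mid O]=\mathbb E[\zeta\mid O]=0$, we get
$$\mathbb E[s_1F]=\partial_\rho\,\mathbb EF(S,\ell_\rho)\big|_{\rho_0}=-\frac{\lambda}{\sqrt\gamma}\,\mathbb E[m\,\partial_\ell F]=\mathbb E[s_0F].$$
The last equality is an integration by parts in $\omega$ with $(S,g)$ fixed, where $\partial_\omega\ell=\sqrt\lambda/\gamma$. So $\mathbb E[s_0\mid O]=\mathbb E[s_1\mid O]$.

Finally, $\mathbb E[(m^2\varsigma)'+m^2\varsigma^2]=0$ and $\varsigma'=m'-1/\gamma$. Therefore
$$\frac{I_0}{\lambda\gamma}=\mathbb E(m'+m\varsigma)^2=\mathbb E\,m'^2-\mathbb E[m^2\varsigma']\le h'(\gamma)+\frac{h(\gamma)}\gamma .\qquad∎$$

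*Proof of Corollary 1.* We have $r^*<1$ exactly when $1/(\alpha t)<(1-\eta)(1-h_0(\lambda+t))$ for some $t$. The best linear estimator gives $1-h_0(\gamma)\le1/(1+\gamma)$, so $\alpha_c\ge1$. This proves part 1.

For part 2, the choice $t=(\alpha h'(\lambda))^{-1/2}$ gives the upper bound. Since $h$ is increasing and $h'(\lambda)>0$, any better $t$ is $O(\alpha^{-1/2})$. For such $t$, $h(\lambda+t)=h(\lambda)+th'(\lambda)+O(1/\alpha)$, which gives the lower bound.

For part 3, $h$ is strictly increasing and $q^*<1$, so $q_v^*<h(\lambda)$. The function in (2) exceeds $h(\lambda)$ at every $t$, and so do its limits at $0$ and $\infty$. ∎

### 7.2 Vanishing of the overlap

*Proof of Lemma 2.* We work under $\mathbb P_0$ in $u^\perp\simeq\mathbb R^d$, with $d=D-1$. Let $y_j$ be the projection of $Y_j$ on this space. Let $f(O,\cdot)$ be the density of $\xi$ given $O$ with respect to $\mathcal N(0,1)$. The likelihood of $w$ is $\prod_jf(O_j,y_j\cdot w)$.

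By (9), $\xi$ has an independent Gaussian component, so $f$ is smooth and positive. Put $\psi=f'/f$ and $\tilde\psi=f''/f$. These are conditional expectations, given $(O,\xi)$, of polynomials in $(\xi,\zeta)$. They therefore have moments of all orders. Integration by parts and (6) give
$$\mathbb E[\psi F]=\mathbb E[\xi F-\partial_\xi F]=\mathbb E[\kappa\,\partial_\xi F]. \tag{10}$$

*Perturbation.* Add the observation $H=\beta w+\sqrt\beta\,W'$, with $W'$ standard Gaussian. In this proof, $\langle\cdot\rangle$ is the posterior given $H$ and all the points, and $\langle\cdot\rangle_c$ omits point $N$. Let $\bar w$ and $\mathrm{Cov}_c$ be the mean and covariance of $w$ under $\langle\cdot\rangle_c$, and let $q=\|\bar w\|^2$.

The vector form of the identity $h'=\mathbb E\,m'^2$ is $\partial_\beta\mathbb Eq=\mathbb E\|\mathrm{Cov}_c\|_F^2$. Since $q\le1$, we can choose $\beta\le\sqrt N$ such that $\mathbb E\|\mathrm{Cov}_c\|_F^2\le N^{-1/2}$. For replicas $w_1,w_2$ from $\langle\cdot\rangle_c$, Chebyshev's inequality then gives
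$$w_1\cdot w_2-q\to0,\qquad w_1\cdot\bar w-q\to0\qquad\text{in probability.} \tag{11}$$

The same holds for replicas from $\langle\cdot\rangle$. Indeed, their density with respect to the former replicas is $f_1f_2/\langle f\rangle_c^2$, where $f_i=f(O_N,y_N\cdot w_i)$. This density is tight under $\mathbb E\langle\cdot\rangle$, because each $f_i$ has the law of $f(O,\xi)$ and $\mathbb E[1/\langle f\rangle_c]=1$.

By Bayes' rule we may identify the true $w$ with the replica $w_1$. Put $\Pi=I-w_1w_1^{\mathsf T}$. From now on $\psi$ and $\tilde\psi$ are evaluated at point $N$, and $\psi_i$ denotes the value at replica $w_i$. Their moments do not depend on $N$. This justifies the integrations by parts below. By Hölder's inequality, it also lets us substitute (11) inside expectations. Define
$$J=\mathbb E[(1-q)\langle\psi\rangle^2]=\mathbb E[(1-q)\psi_1\langle\psi\rangle].$$

*First inequality.* Integration by parts on the sphere, under the posterior, gives
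$$(d-1)\langle w\rangle=\Big\langle(I-ww^{\mathsf T})\Big(H+\sum_j\psi(O_j,y_j\cdot w)\,y_j\Big)\Big\rangle .$$
Take the scalar product with $\langle w\rangle$, take expectations, and use the symmetry between the points:
$$(d-1)\,\mathbb E\|\langle w\rangle\|^2=\mathbb E[\langle w\rangle\cdot\Pi H]+N\,\mathbb E[\psi_1\langle w\rangle\cdot\Pi y_N].$$
Given $w_1$, the vectors $\Pi H$ and $\Pi y_N$ are centered Gaussian and independent of $\psi_1$. By Gaussian integration by parts, the first term equals $\beta\,\mathbb E\operatorname{tr}(\Pi\,\mathrm{Cov})\le\beta$, where $\mathrm{Cov}$ is the posterior covariance. Likewise,
$$\mathbb E[\psi_1\langle w\rangle\cdot\Pi y_N]=\mathbb E\big\langle\psi_1\psi_2\,(w_2-w_3)\cdot\Pi w_2\big\rangle=J+o(1),$$
because $(w_2-w_3)\cdot\Pi w_2=(1-q^2)-(q-q^2)+o_{\mathbb P}(1)$. Since $\mathbb Eq\le\mathbb E\|\langle w\rangle\|^2$, we obtain
$$\mathbb Eq\le\alpha J+o(1). \tag{12}$$

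*Second inequality.* We have $\langle\psi\rangle=\langle f'\rangle_c/\langle f\rangle_c$. Its derivative with respect to $y_N$ in a direction $e$ is
$$\partial_e\langle\psi\rangle=\langle\tilde\psi\;e\cdot w\rangle-\langle\psi\rangle\langle\psi\;e\cdot w\rangle .$$
Put $\Upsilon=\langle\tilde\psi\rangle-\langle\psi\rangle^2$. Apply (10) to the coordinate $\xi_N=y_N\cdot w_1$, and then use (11):
$$J=\mathbb E\big[(1-q)\,\kappa_N\,\partial_{w_1}\langle\psi\rangle\big]=\mathbb E[q(1-q)\kappa_N\Upsilon]+o(1).$$

Now take $e=\Pi\bar w$. By (11), both $e\cdot w_2$ and $\|e\|^2$ equal $q(1-q)+o_{\mathbb P}(1)$. Also $e\cdot y_N=\|e\|\,g'$, where $g'$ is standard Gaussian and independent of $(q,\kappa_N)$. Gaussian integration by parts gives
$$\mathbb E\big[\kappa_N\langle\psi\rangle\|e\|g'\big]=\mathbb E\big[\kappa_N\,\partial_e\langle\psi\rangle\big]=\mathbb E[q(1-q)\kappa_N\Upsilon]+o(1).$$
Comparing the last two displays and applying Cauchy–Schwarz,
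$$J=\mathbb E\big[\sqrt{1-q}\,\langle\psi\rangle\cdot\sqrt q\,\kappa_Ng'\big]+o(1)\le\sqrt{J\;\mathbb Eq\;\mathbb E\kappa^2}+o(1).$$
Hence $J\le\mathbb E\kappa^2\,\mathbb Eq+o(1)$.

With (12), this gives $\mathbb Eq\le\theta_0\,\mathbb Eq+o(1)$. As $\theta_0<1$, we get $\mathbb Eq\to0$. By (11), $\mathbb E\langle(w_1\cdot w_2)^2\rangle=\mathbb E\|\langle ww^{\mathsf T}\rangle\|_F^2\to0$. Removing $H$ can only decrease this quantity, by Jensen's inequality. ∎

### 7.3 Technical lemmas

We first describe the signed cycles. Fix an integer $p_0$ and write $Y_j=(a_j,z_j)\in\mathbb R^{p_0}\times\mathbb R^{D-p_0}$ in an orthonormal basis. Assume that the $z_j$ are i.i.d. standard Gaussian and independent of all the $(a_j,\kappa_j)$, and that the weights $\kappa_j$ are uniformly bounded. Let $C_k^\circ(z)$ be (7) with $z_j$ in place of $Y_j$.

**Lemma 7.** *(a) Suppose the $(a_j,\kappa_j)$ are i.i.d., with a law whose moments converge as $N\to\infty$. Then $C_k-C_k^\circ\to\operatorname{tr}Q^k$ in probability, where $Q=\lim\alpha\,\mathbb E[\kappa_1(a_1a_1^{\mathsf T}-I)]$.*

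*(b) Let $\kappa,\kappa'$ be deterministic bounded weights such that $\|\kappa\|^2/D$ and $\|\kappa'\|^2/D$ tend to $\theta_0$, and $\kappa\cdot\kappa'/D\to\theta$. Then the corresponding pairs $(C_k^\circ,C_k^{\circ\prime})_{k\le K}$ converge to independent centered Gaussian pairs with variances $2k\theta_0^k$ and covariance $2k\theta^k$.*

*(c) Uniformly over unit directions $e$ in the space of matrices $z$, $\mathbb E_z(\partial_eC_k^\circ)^2=O(N^{-2})$.*

*Proof.* (a) Expand the trace in (7) over indices $i_1,\dots,i_k$ arranged on a cycle. Call position $l$ *free* if $i_l>p_0$. The terms with all positions free give $C_k^\circ$. The terms with no free position form a U-statistic, which converges to $\operatorname{tr}Q^k$.

Consider any other pattern, with $k_1$ free positions forming $k_2\ge1$ arcs. Fix $(j_1,\dots,j_k)$ and sum over the indices $i$. The result involves exactly $k_1+k_2$ of the vectors $z_j$, and it is centered in each of them. Its second moment is $O(D^{k_1})$, since $\mathbb E(z_jz_j^{\mathsf T}-I)^2=(D-p_0+1)I$.

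Two such terms are orthogonal unless they involve the same vectors $z_j$. The contribution of the pattern therefore has second moment
$$O\big(D^{-2k}\,N^{k_1+k_2}\,N^{2(k-k_1-k_2)}\,D^{k_1}\big)=O(N^{-k_2}).$$

(b), (c) The variable $C_k^\circ$ lies in the Wiener chaos of order $2k$. The $2k$ slots of its unsymmetrized kernel are the edges of the cycle $i_1j_1i_2j_2\cdots i_kj_k$. This kernel has $O(N^{2k})$ nonzero entries of size $O(N^{-k})$, so its norm is $O(1)$.

Split the slots into two nonempty groups and view the kernel as a matrix. At least two vertices of the cycle touch both groups. The matrix is block diagonal according to the labels of these vertices, and each block has $O(N^{2k-2})$ nonzero entries. Its operator norm is therefore $O(1/N)$. Both bounds survive symmetrization. This proves (c), and shows that all nontrivial contractions of the kernel tend to zero.

By [21, 23], a vector of multiple Wiener integrals with vanishing contractions and converging covariance is asymptotically Gaussian. Chaoses of different orders are orthogonal. In Wick's formula for $\mathbb E[C_k^\circ C_k^{\circ\prime}]$, a pairing leaves at most $k$ independent indices $i$. Equality holds exactly for the $2k$ rotations and reflections of the cycle. The covariance is thus $2k(\kappa\cdot\kappa'/D)^k+o(1)$. The variances are computed in the same way. ∎

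*Proof of Lemma 3.* Let $(\omega,\xi)$ and $(\omega',\xi')$ be conditionally independent copies given $O$. Let $\mathcal M_R$ be the density of a standard Gaussian pair with correlation $R$, with respect to an independent pair. Put $\Psi(R)=\mathbb E\mathcal M_R(\xi,\xi')$.

Since $\xi$ is sub-Gaussian, $\Psi$ is finite and smooth near $0$. Mehler's expansion reads
$$\mathcal M_R=1+R\,\xi\xi'+\tfrac{R^2}2(\xi^2-1)(\xi'^2-1)+\cdots.$$
With Lemma 1(b), it gives
$$\Psi(R)=1+\frac{\theta}{2\alpha}R^2+O(|R|^3).$$

Under $P_u$, the coordinates of $Y_j$ along $w$ and $w'$ are Gaussian with correlation $R=w\cdot w'$, independently of $O_j$. Hence the expectation in the lemma equals
$$\mathbb E_{w,w'}\big[\mathbf 1\{|R|\le R_0\}\,\Psi(R)^N\,\mathbb E^R[\Gamma\Gamma']\big]. \tag{13}$$
Here $w,w'$ are independent and uniform. Under $\mathbb P^R$, the tuples $(O_j,\omega_j,\xi_j,\omega_j',\xi_j')$ are i.i.d., with the above law reweighted by $\mathcal M_R/\Psi(R)$. The components of the $Y_j$ orthogonal to $u,w,w'$ are independent standard Gaussians.

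Fix $x\in\mathbb R$ and let $R=x/\sqrt D$. All moments of a tuple converge to their values at $R=0$. Apply Lemma 7(a) with $p_0=3$, in a basis starting with $u,w$. By Lemma 1(b),
$$\mathbb E[\kappa\ell\xi']=\mathbb E[\kappa\xi\xi']=0,\qquad \alpha\,\mathbb E[\kappa(\xi'^2-1)]=\theta .$$
So $\operatorname{tr}Q^k=c_k+\theta^k$, and the same holds for the second replica. By Lemma 7(b), the conditional law of $(C,C')$ given the tuples converges in probability to the law of $(\tilde C,\tilde C')$.

The vector $(\Sigma,\Sigma')$ is a function of the tuples. Its mean tends to zero, because $\mathbb E[s_i\xi\xi']=0$ implies $\mathbb E[s_i\mathcal M_R]=O(R^2)$. All its cross-covariances tend to $\mathbb E\bar s^2$. By the central limit theorem, it converges to two copies of $\Sigma^\infty$ that are conditionally independent given $\bar\Sigma^\infty$. Therefore
$$\mathbb E^R[\Gamma\Gamma']\to\mathbb E[\phi(\tilde C)\phi(\tilde C')]\ \mathbb E\big[\mathbb E[\Xi(\Sigma^\infty)\mid\bar\Sigma^\infty]^2\big]\le\mathbb E[\phi(\tilde C)\phi(\tilde C')].$$

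Finally, $\Psi(x/\sqrt D)^N\to e^{\theta x^2/2}$, and $x=\sqrt D\,w\cdot w'$ has density proportional to $(1-x^2/D)^{(D-4)/2}$. Choose $\theta'\in(\theta,1)$. For small $R_0$ and large $N$, we have $\Psi(R)^N\le e^{\theta'x^2/2}$ on $|R|\le R_0$. Dominated convergence in (13) gives the result, since $\mathbb Ee^{\theta Z_0^2/2}=(1-\theta)^{-1/2}$. ∎

*Proof of Lemma 4.* (a) Put $\delta=\sqrt N(\rho-\rho_0)$. We have $\rho=a_1/\sqrt{a_1^2+a_2^2}$, with independent $a_1\sim\mathcal N(\sqrt{\lambda n_1},1)$ and $a_2^2\sim\chi^2_{D-1}$. The delta method gives $\delta\Rightarrow\delta^\infty\sim\mathcal N(0,v_0)$.

Moreover, $T-\sqrt{\lambda n_2/N}\,\delta$ is standard Gaussian and independent of $X_1$. So $(\delta,T)$ converges in law to a Gaussian pair $(\delta^\infty,T^\infty)$ with
$$\delta^\infty\mid T^\infty\ \sim\ \mathcal N\big(v\sqrt{\lambda r_2}\,T^\infty,\ v\big). \tag{14}$$

The vector $w$ is uniform and independent of $(\rho,T)$. Given $X_1$, the part of $X_2$ orthogonal to $b$ is independent of $T$. Hence, under the plain simulator and given $(X_1,T,S,\omega,\zeta)$, formula (8) reads
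$$Y_j=B_jb+(I-bb^{\mathsf T})(\sqrt\lambda\,M_ju+Z_j),$$
with i.i.d. standard Gaussian $Z_j$. The coordinates of $Y_j$ along $u$ and $w$ are therefore given by (4), and the other coordinates are standard Gaussian. Thus $\Lambda_N$ is the average over $(\delta,T)$ of
$$\frac{\chi(\Sigma_0,T)}{\mathbb E_0\chi(\Sigma_0,T)}\prod_j\frac{p_\rho}{p_{\rho_0}}(\ell_j,\xi_j\mid S_j,\omega_j).$$

Uniformly for bounded $(\delta,T)$, the denominator $\mathbb E_0\chi(\Sigma_0,T)$ tends to one. By Taylor expansion and the law of large numbers, the product equals $\exp(\delta\Sigma_1-\delta^2I_1/2+o_{\mathbb P_0}(1))$, with the same uniformity. For a ball $\mathcal B\subset\mathbb R^2$, it follows that $\Lambda_N\ge\Xi_{\mathcal B}(\Sigma)-o_{\mathbb P_0}(1)$, where
$$\Xi_{\mathcal B}(y_0,y_1)=\mathbb E\Big[\chi(y_0,T^\infty)\,e^{\delta^\infty y_1-(\delta^\infty)^2I_1/2}\,\mathbf 1\{(\delta^\infty,T^\infty)\in\mathcal B\}\Big].$$

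We claim that $\mathbb E[\Xi_{\mathbb R^2}(\Sigma^\infty)\mid\bar\Sigma^\infty]=1$, that is, this weight preserves the law of $\bar\Sigma^\infty$. Let $\bar I=\mathbb E\bar s^2$. By Lemma 1(c), we can write
$$\bar\Sigma^\infty=\bar I\,\Sigma_0^\infty/I_0+\Sigma^\perp,$$
where $(\Sigma^\perp,\Sigma_1^\infty)$ is independent of $\Sigma_0^\infty$ and $\operatorname{Cov}(\Sigma^\perp,\Sigma_1^\infty)=\bar I$.

The exponential factor shifts $\Sigma^\perp$ by $\bar I\delta^\infty$. The factor $\chi$ gives $\Sigma_0^\infty/I_0$ the law $\mathcal N(-v\sqrt{\lambda r_2}\,T^\infty,\ 1/I_0-v)$. By (14), $\Sigma_0^\infty/I_0+\delta^\infty$ then has law $\mathcal N(0,1/I_0)$. This is the unweighted law of $\Sigma_0^\infty/I_0$, and the claim follows.

Consequently $\Xi=\min(\Xi_{\mathcal B},c)$ is admissible for every $c>0$, and $\mathbb E_0(\Xi(\Sigma)-\Lambda_N)_+\to0$. Therefore
$$\mathbb E_0|\Lambda_N-\Xi(\Sigma)|=1-\mathbb E_0\Xi(\Sigma)+2\,\mathbb E_0(\Xi(\Sigma)-\Lambda_N)_+\to1-\mathbb E\,\Xi(\Sigma^\infty).$$
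The limit is at most $\varepsilon'$ when $\mathcal B$ and $c$ are large.

(b) By (a), the plain simulator is contiguous to $\mathbb P_0$. So under the plain simulator, $\|\kappa\|^2/D\to\theta_0$ in probability, and Lemma 7(a) gives $C_k=c_k+C_k^\circ(z)+o_{\mathbb P}(1)$. Here $z$ is the projection of the columns of $Y$ on $\{u,w\}^\perp$. Let $\tilde z$ be the same projection of $G$.

Given $(X_1,T,S,\omega,\zeta)$, both $z$ and $\tilde z$ are standard Gaussian matrices. By (8), they agree on the vectors orthogonal to $M$. Apply the Gaussian Poincaré inequality in the remaining $D-2$ directions, together with Lemma 7(c). It shows that $C_k^\circ(z)$ and $C_k^\circ(\tilde z)$ are both at mean square distance $O(1/N)$ from their common conditional expectation.

Thus $C_k=c_k+C_k^\circ(\tilde z)+o_{\mathbb P}(1)$. Since $G$ is independent of the other inputs of (8), Lemma 7(b) concludes. ∎

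*Proof of Lemma 5.* Fix constants $\mathsf a_k,\mathsf b_k$ and functions $f_k(y,s)$ that are polynomial in $y$, applied coordinatewise. Starting from $x^0=\mathsf a_0x$ and $y^0=Y^{\mathsf T}x^0$, define
$$x^{k+1}=\mathsf a_{k+1}x+\frac{\mathsf b_{k+1}}N\Big(Yf_k(y^k,S)-\sum_j\partial_yf_k(y^k_j,S_j)\,x^k\Big),$$
$$y^{k+1}=Y^{\mathsf T}x^{k+1}-\mathsf b_{k+1}\frac DN\,f_k(y^k,S).$$
For every dataset, $\|x^k\|^2$ is a nonnegative polynomial in $x$, of degree bounded independently of $N$.

We use the state evolution theorem [4]. For polynomial nonlinearities, see [3], or [25, Theorem 2.10] with its extensions to scalar parameters and rectangular matrices. In the setting of (b), it states that $\sqrt\lambda\,x^k\cdot u\to\mu_k$ and $\|x^k\|^2\to\tau_k$ in probability. Here $\mu_0=\sqrt\lambda\,\mathsf a_0\rho$, $\tau_0=\mathsf a_0^2$, and
$$\mu_{k+1}=\sqrt\lambda\,\mathsf a\rho+\lambda\mathsf b\,p_k,\qquad \tau_{k+1}=\mathsf a^2+2\sqrt\lambda\,\mathsf a\mathsf b\,p_k\rho+\mathsf b^2\Big(\lambda p_k^2+\frac{\tilde p_k}\alpha\Big),$$
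with $(\mathsf a,\mathsf b)=(\mathsf a_{k+1},\mathsf b_{k+1})$ and
$$p_k=\mathbb E\big[Vf_k(\mu_kV+\sqrt{\tau_k}Z_0,S)\big],\qquad \tilde p_k=\mathbb E\big[f_k(\mu_kV+\sqrt{\tau_k}Z_0,S)^2\big].$$
The convergence is uniform in $u$ by rotation invariance.

Odd moments of $Z_0$ vanish, so $p_k$ and $\tilde p_k$ are polynomials in $(\mu_k,\tau_k)$. By induction, $\mu_k$ and $\tau_k$ are polynomials in $\rho$. It suffices to choose the parameters so that $\tau_k(\rho_*)<0$ for some $k$. We then take $F_N=\|x^k\|^2$ and $\tau=\tau_k$.

From now on, all these polynomials are evaluated at $\rho_*$, where $\lambda(\rho_*^2-1)=1/(\alpha r)$. Take $\mathsf a_0=\sqrt\lambda\rho_*$. Then $\mu_0=\tau_0=\lambda+t_0$, with $t_0=1/(\alpha r)$.

Suppose that $\mu_k=\tau_k=\lambda+t_k$ with $t_k>0$. In the channel (1) with $\gamma=\lambda+t_k$, let $f_k$ be the $L^2$ projection of $V$ on polynomials in $\omega$ of a given degree, with coefficients depending on $S$. Then $\tilde p_k=p_k$. By density of polynomials, $p_k\uparrow h(\lambda+t_k)$ as the degree grows. With $\mathsf a'=\mathsf a+\sqrt\lambda\,\mathsf b\,p_k\rho_*$, the recursion becomes
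$$\mu_{k+1}=\sqrt\lambda\,\rho_*\mathsf a'-\frac{\mathsf b\,p_k}{\alpha r},\qquad \tau_{k+1}=\mathsf a'^2+\frac{\mathsf b^2p_k}{\alpha}\Big(1-\frac{p_k}r\Big).$$

If $h(\lambda+t_k)>r$, choose the degree so that $p_k>r$, and take $\mathsf a'=0$ and $\mathsf b=1$. Then $\tau_{k+1}<0$ and we stop.

Otherwise $h(\lambda+t_k)\le r<1$. Then $m$ is bounded and not constant in $\omega$, so it is not a polynomial. Hence $p_k<r$ for every degree. Take $\mathsf a'=\sqrt\lambda\rho_*$ and $\mathsf b=-1/(r-p_k)$. This gives
$$\mu_{k+1}=\tau_{k+1}=\lambda+t_{k+1},\qquad \frac1{\alpha t_{k+1}}=r-p_k>0 .$$
Choose the degree so that $p_k\ge h(\lambda+t_k)-(r^*-r)/2$. By (2), $h(\lambda+t_k)\ge r^*-1/(\alpha t_k)$. Therefore
$$0<\frac1{\alpha t_{k+1}}\le\frac1{\alpha t_k}-\frac{r^*-r}2 .$$
This can happen only finitely many times, so the construction stops. ∎

*Proof of Lemma 6.* After an affine change of variables, the sphere is the unit sphere of a Euclidean space. A spherical harmonic of degree $k$ has $L^4$ norm at most $3^{k/2}$ times its $L^2$ norm, in every dimension [5]. Hence $\|F\|_4\le c_p\|F\|_2$, with $c_p$ depending only on $p$. We may assume $\|F\|_2>0$.

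Let $E$ be the span of $l\ge2$ independent uniform points $x_1,\dots,x_l$. The average of a function $f$ over the unit sphere of $E$ equals $\mathbb E[l^{-1}\sum_if(x_i)\mid E]$. It therefore has mean $\mathbb Ef$ and variance at most $\mathbb Ef^2/l$.

Apply this to $f=F^2$ and to $f=\mathbf 1\{|F|\le\varepsilon\}$. By Chebyshev's inequality, for $l=l(p,\beta)$ large enough, there is a subspace $E$ with two properties. The average of $F^2$ on its sphere is at least $\|F\|_2^2/2$, and $|F|\le\varepsilon$ on a fraction at least $\beta/2$ of its sphere.

On the fixed sphere $\mathbb S^{l-1}$, the polynomial functions of degree at most $p$ with unit $L^2$ norm form a compact set. Each of them vanishes only on a null set. So there is $c'>0$, depending only on $(p,\beta)$, such that each of them is at most $c'$ in absolute value on a fraction less than $\beta/2$ of the sphere. Applying this to the normalized restriction of $F$ gives $\varepsilon\ge c'\|F\|_2/\sqrt2$. ∎
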